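\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\bb}[1]{\bar{\bar{#1}}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\argmin}{argmin}
\title{The best factor for a potential shared by conjugate gradient,
accelerated gradient and geometric descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Karimi and Vavasis showed that conjugate gradient (CG), accelerated gradient
(AG) and geometric descent (GD) share a computable potential that shrinks by
the factor $1-\sqrt{1/\kappa}$ per iteration, where $\kappa$ is the condition
number of the objective. They obtained the same factor for an idealized
algorithm (IA) that knows the minimizer.

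We find the exact worst-case factor of IA for every $\kappa>1$. It is given
by an explicit algebraic equation and satisfies
$$\rho_*=1-\sqrt{2/\kappa}-\tfrac12(2/\kappa)^{3/4}+O(\kappa^{-5/4}).$$
One computable potential attains $\rho_*$ for CG and, after a change of
weights, for GD and AG. An explicit function shows that no smaller factor is
valid for this GD. The original GD has the same worst-case factor up to
$O(1/\kappa)$.

The number $\rho_*$ is also the exact factor of the greedy method that
minimizes over the span of all previous gradients. Hence this method and IA
are strictly slower in the worst case than the triple momentum method. For GD,
subtracting a small quadratic in the line search removes the loss.
\end{abstract}

\section{First-order methods with exact search}

Let $f:\R^n\to\R$ be differentiable and satisfy, for all $x,y$,
$$\ell\|x-y\|^2/2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le L\|x-y\|^2/2,$$
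where $L>\ell>0$. Write $\kappa=L/\ell$ and let $x^*$ be the minimizer. Three
well-known methods for finding $x^*$ are the conjugate gradient method of
Hestenes and Stiefel \cite{HS}, which applies to quadratic $f$, Nesterov's
accelerated gradient method \cite{Nes}, and the geometric descent method of
Bubeck, Lee and Singh \cite{BLS}.

Karimi and Vavasis \cite{KV} analyzed all three through the quantity
\begin{equation}\label{eq:Psi}
\Psi_k=\|y_k-x^*\|^2+\frac{2(f(x_k)-f(x^*))}{\ell},
\end{equation}
where $x_k$ is the iterate and $y_k$ is an auxiliary point. They proved
$\Psi_{k+1}\le(1-\kappa^{-1/2})\Psi_k$ for their idealized algorithm. For CG,
AG and GD they gave a computable upper bound on $\Psi_k$ that decreases by the
same factor. This factor also appears in \cite{BLS} and in the quadratic
averaging form of GD due to Drusvyatskiy, Fazel and Roy \cite{DFR}.

Methods with fixed steps are now understood much more precisely. The triple
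momentum method of Van Scoy, Freeman and Lynch \cite{VFL} has the factor
$(1-\kappa^{-1/2})^2$. Drori and Taylor \cite{DT22} proved that no
deterministic first-order method does better in high dimension, and the method
of \cite{TD} meets their bound exactly. Park, Park and Ryu \cite{PPR} gave a
fixed-step method with factor $1-\sqrt{2/\kappa}+O(1/\kappa)$. Pokutta and
Stellato \cite{PS} recently characterized the exact asymptotic rate of
Nesterov's method.

Less is known about methods that, like IA and GD, minimize $f$ exactly over a
line or subspace. The closest work is that of Drori and Taylor \cite{DT20} on
the greedy first-order method (GFOM), which searches the span of all previous
gradients. They showed that it is exactly optimal for smooth convex functions.
In the strongly convex case they computed upper bounds numerically, by one
semidefinite program for each $\kappa$ and each number of steps. Kuruzov,
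Dorofeev and Gasnikov \cite{KDG} proved that certain exact subspace methods
with restricted memory do not accelerate at all. To our knowledge, the exact
linear rate was not known for any of IA, GD and GFOM.

Let $\nu_*$ be the root in $(\kappa^{-1/2},1)$ of
\begin{equation}\label{eq:nu}
\frac{\nu^2-1/\kappa}{1+\nu}=\sqrt{\frac{2(1-\nu)}{\kappa}},
\qquad\mbox{and let}\qquad \rho_*=1-\nu_*^2 .
\end{equation}
Then $(1-\kappa^{-1/2})^2<\rho_*<1-\kappa^{-1/2}$. For $\kappa=100$ these
three numbers are $0.81$, $0.8367\ldots$ and $0.9$. In
Section~\ref{sec:pot} we construct, for CG, AG and GD, a potential
$\tilde\sigma_k$ such that
\begin{enumerate}
\item $\tilde\sigma_k^2\ge\Psi_k$,
\item $\tilde\sigma_{k+1}^2\le\rho_*\tilde\sigma_k^2$, and
\item $\tilde\sigma_k$ is updated in $O(n)$ operations from $\ell$, $L$ and
the observed values and gradients of $f$.
\end{enumerate}
Here CG is unchanged, while GD and AG keep their form but use new weights.
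Section~\ref{sec:IA} proves the factor $\rho_*$ for IA and GFOM, both
unchanged.

Section~\ref{sec:lower} gives a function on which IA, GFOM and the reweighted
GD have the same iterates and reduce $f(x_k)-f(x^*)$ by exactly $\rho_*$ per
step. Thus item 2 cannot be improved. It also follows that, for large
$\kappa$, IA and GFOM need about $\sqrt2$ times as many iterations as the
triple momentum method in the worst case. Section~\ref{sec:orig} shows that GD
with the weights of \cite{KV} has worst-case factor $\rho_*+O(1/\kappa)$.
Section~\ref{sec:tilt} modifies the line search so that the potential
decreases by the optimal factor $(1-\kappa^{-1/2})^2$.

Several ingredients are borrowed. The averaging of balls comes from
\cite{BLS,DFR,KV}. Lemma~\ref{lem:interp} restates the interpolation
inequality of Taylor, Hendrickx and Glineur \cite{THG}. Potentials containing
$f-\|\nabla f\|^2/(2L)$ are used in \cite{PPR}, and negative quadratic terms
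occur in the potentials for the triple momentum method and its relatives
\cite{TD}. The replacement of a search by a fixed step with the same proof is
the technique of \cite{DT20}. Worst-case functions built from prescribed,
mutually orthogonal gradients appear in Drori \cite{Dr}.

\section{Notation}

Dividing $f$ by $L$ changes neither the iterates nor $\Psi_k$. We therefore
assume that $L=1$ and $\ell=q:=1/\kappa$, and we put
$$\mu=\frac{q}{1-q},\qquad \eps=(2q)^{1/4}.$$
Every $O(\cdot)$ refers to $\eps\to0$ and has an absolute constant. An
algorithm stops if it meets a zero gradient. The affine hull of a set is
denoted $\aff$. For $x\in\R^n$ define
$$\bar x=x-\nabla f(x),\qquad \bb x=x-\nabla f(x)/q,$$
$$H(x)=\frac2\mu\Bigl(f(x)-\tfrac12\|\nabla f(x)\|^2-f(x^*)\Bigr).$$
Note that $\bar x-\bb x=\nabla f(x)/\mu$, and that a difference of two values
of $H$ can be computed without $f(x^*)$.

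We record the elementary facts about \eqref{eq:nu}. On $[\sqrt q,1]$ its left
side increases from zero and its right side decreases to zero, so $\nu_*$
exists and is unique. The pair $(\nu,t)=(\nu_*,\nu_*^2)$ satisfies
\begin{equation}\label{eq:nut}
(t-q)^2=2q(1+\nu)(1-t).
\end{equation}
This is impossible for $q<t\le\sqrt q$, so $\rho_*<1-\sqrt q$. It also gives
$1-q-\rho_*<2\sqrt{q\rho_*}$, that is, $\rho_*>(1-\sqrt q)^2$. Finally,
\eqref{eq:nu} reads
$\nu^2=\eps^4/2+\eps^2(1+\nu/2-5\nu^2/8+O(\nu^3))$, whence
\begin{equation}\label{eq:expand}
\nu_*=\eps+\eps^2/4+O(\eps^3),\qquad
\rho_*=1-\eps^2-\eps^3/2+O(\eps^5).
\end{equation}

\section{Preliminary lemmas}

\begin{lemma}\label{lem:interp}
For all $x,w\in\R^n$,
\begin{equation}\label{eq:interp}
H(w)-H(x)\ge\|\bar w-\bb x\|^2-\|\bar x-\bb x\|^2 .
\end{equation}
In particular,
\begin{align}
\|\bb x-x^*\|^2+H(x)&\le\|\bar x-\bb x\|^2,\label{eq:ball}\\
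\|\bar w-x^*\|^2&\le H(w).\label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
Let $g=\nabla f(x)$ and $g'=\nabla f(w)$. The function $f-q\|\cdot\|^2/2$ is
convex with $(1-q)$-Lipschitz gradient. The standard inequality for such
functions \cite[Theorem 2.1.5]{Nes} gives
\begin{align*}
f(w)-f(x)-g^T(w-x)&\ge\frac q2\|w-x\|^2+\frac{\|g'-g-q(w-x)\|^2}{2(1-q)}\\
&=\frac\mu2\|\bar w-\bar x\|^2+\frac12\|g'-g\|^2 .
\end{align*}
Substituting $w-x=(\bar w-\bar x)+(g'-g)$ on the left, we get
$$H(w)-H(x)\ge 2g^T(\bar w-\bar x)/\mu+\|\bar w-\bar x\|^2,$$
which is \eqref{eq:interp}. The other two claims are the cases $w=x^*$ and
$x=x^*$.
\end{proof}

Call a triple $(w,y,s)\in\R^n\times\R^n\times\R$ \emph{valid} if
$s\ge\|y-x^*\|^2+H(w)$. Given a new point $w^+$ and a weight
$\lambda\in[0,1]$, we update a triple by
\begin{align}
y^+&=\lambda y+(1-\lambda)\bb w^+,\label{eq:yupd}\\
s^+&=\lambda\bigl(s+H(w^+)-H(w)\bigr)+(1-\lambda)\|\bar w^+-\bb w^+\|^2
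\notag\\
&\qquad-\lambda(1-\lambda)\|y-\bb w^+\|^2.\label{eq:supd}
\end{align}
For a parameter $\nu\in(0,1]$, put $c=\nu/(1+\nu)$. The \emph{potential} of
the triple is
$$\Phi=s-c\|y-\bar w\|^2 ,$$
and $\Phi^+$ denotes that of $(w^+,y^+,s^+)$.

\begin{lemma}\label{lem:step}
(a) If $(w,y,s)$ is valid, then so is $(w^+,y^+,s^+)$. If the former is valid
with equality and \eqref{eq:ball} is an equality at $w^+$, then the latter is
valid with equality.

(b) Suppose that $t\in(0,1)$ satisfies \eqref{eq:nut} and that
$\lambda=\rho:=1-t$. Put
$$a=\bar w-w^+,\quad b=y-w^+,\quad d=\nabla f(w^+)/q,\quad
m=\frac{t+\nu q}{1+\nu}.$$
Then
\begin{equation}\label{eq:step}
\Phi^+\le\rho\Phi-\rho\left[\frac{\|a\|^2+2\nu a^Tb+t\|b\|^2}{1+\nu}
+2d^T(a+mb)\right].
\end{equation}
\end{lemma}

\begin{proof}
For (a), insert $\|y-x^*\|^2\le s-H(w)$ and \eqref{eq:ball} into the identity
$$\|y^+-x^*\|^2=\lambda\|y-x^*\|^2+(1-\lambda)\|\bb w^+-x^*\|^2
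-\lambda(1-\lambda)\|y-\bb w^+\|^2 .$$

For (b), we have $\bar w^+-\bb w^+=(1-q)d$, $y-\bb w^+=b+d$ and
$y^+-\bar w^+=\rho b-(t-q)d$. By \eqref{eq:interp},
$H(w^+)-H(w)\le(1-q)^2\|d\|^2-\|a+d\|^2$. Hence
\begin{align*}
\Phi^+-\rho\Phi\le{}&(1-q)^2\|d\|^2-\rho\|a+d\|^2-\rho t\|b+d\|^2\\
&-c\|\rho b-(t-q)d\|^2+\rho c\|b-a\|^2 .
\end{align*}
The coefficient of $\|d\|^2$ on the right is
$$(1-q)^2-(1-t^2)-c(t-q)^2=\frac{(t-q)^2}{1+\nu}-2q(1-t)=0 .$$
The terms linear in $d$ sum to $-2\rho\,d^T\bigl(a+(t-c(t-q))b\bigr)$, and
$t-c(t-q)=m$. The remaining terms sum to
$-\rho\bigl((1-c)\|a\|^2+2c\,a^Tb+(1-c)t\|b\|^2\bigr)$.
\end{proof}

The quadratic form in $a,b$ in \eqref{eq:step} is positive semidefinite
exactly when $\nu^2\le t$. The boundary case is $\nu=\nu_*$, and for it the
lemma gives
\begin{equation}\label{eq:crit}
\lambda=\rho_*\ \mbox{ and }\ d^T(a+mb)=0
\quad\Longrightarrow\quad\Phi^+\le\rho_*\Phi .
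\end{equation}
Through the end of Section~\ref{sec:lower} we take $\nu=\nu_*$ and
$m=(\nu^2+\nu q)/(1+\nu)$. The smallest potential of a valid triple with given
$w,y$ is
$$V(w,y)=H(w)+\|y-x^*\|^2-c\|y-\bar w\|^2 .$$

\begin{lemma}\label{lem:V}
Let $C=(1+\nu)/((1-\nu)(1-q))=1+O(\kappa^{-1/4})$.

(a) If $f(x)\le f(\bar w)$, then
$\|y-x^*\|^2+2(f(x)-f(x^*))/q\le C\,V(w,y)$.

(b) Let $\mathcal A$ be an affine set containing $\bar w$, and let $p$ be its
point nearest to $x^*$. The unique minimizer of $V(w,\cdot)$ on $\mathcal A$
is $p+\nu(p-\bar w)$, and the minimum value is
$H(w)+\|p-x^*\|^2-\nu\|p-\bar w\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, $\|y-\bar w\|^2\le2(\|y-x^*\|^2+H(w))$, so
$$V(w,y)\ge(1-2c)\bigl(\|y-x^*\|^2+H(w)\bigr).$$
Since $f(\bar w)\le f(w)-\|\nabla f(w)\|^2/2$, we have
$H(w)\ge2(1-q)(f(x)-f(x^*))/q$. This proves (a). For $y\in\mathcal A$ we have
$\|y-x^*\|^2=\|p-x^*\|^2+\|y-p\|^2$, and (b) follows from
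$$\|y-p\|^2-c\|y-\bar w\|^2
=(1-c)\|y-p-\nu(p-\bar w)\|^2-\nu\|p-\bar w\|^2 .$$
\end{proof}

\section{Analysis of the idealized algorithm}\label{sec:IA}

The algorithm of \cite{KV} is the following.
\begin{align*}
&\mbox{\bf Idealized Algorithm (IA)}\\
&y_0:=x_0;\quad \M_1:=x_0+\Span\{\nabla f(x_0)\}\\
&\mbox{for }k:=1,2,\ldots\\
&\qquad x_k:=\argmin\{f(x):x\in\M_k\}\\
&\qquad y_k:=\argmin\{\|y-x^*\|:y\in\M_k\}\\
&\qquad \M_{k+1}:=x_k+\Span\{y_k-x_k,\nabla f(x_k)\}
\end{align*}
GFOM is obtained by setting $\M_{k+1}:=\M_k+\Span\{\nabla f(x_k)\}$ instead.
Its points $y_k$ serve only in the analysis. In both methods
$\bar x_{k-1}\in\M_k$, so by Lemma~\ref{lem:V}(b)
\begin{align*}
\hat\Psi_k&:=\min_{y\in\M_k}V(x_{k-1},y)\\
&\hphantom{:}=H(x_{k-1})+\|y_k-x^*\|^2-\nu\|y_k-\bar x_{k-1}\|^2 .
\end{align*}

\begin{theorem}\label{thm:IA}
For IA and for GFOM, and for every $k\ge1$,
$$\hat\Psi_{k+1}\le\rho_*\hat\Psi_k,\qquad
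\Psi_k/C\le\hat\Psi_k\le\Psi_{k-1}.$$
Consequently $\Psi_k\le C\rho_*^{\,k-j-1}\Psi_j$ whenever $0\le j<k$.
\end{theorem}

\begin{proof}
Let $z\in\M_k$ attain the minimum defining $\hat\Psi_k$. Since
$f(x_k)\le f(\bar x_{k-1})$ and $\|y_k-x^*\|\le\|z-x^*\|$,
Lemma~\ref{lem:V}(a) gives $\Psi_k\le C\hat\Psi_k$. Since $y_{k-1}\in\M_k$,
we have $\hat\Psi_k\le V(x_{k-1},y_{k-1})\le\Psi_{k-1}$.

The triple $(x_{k-1},z,\|z-x^*\|^2+H(x_{k-1}))$ is valid and has potential
$\hat\Psi_k$. Update it with $w^+=x_k$ and $\lambda=\rho_*$. The vectors $a,b$
are tangent to $\M_k$, while $g=\nabla f(x_k)$ is normal to it. By
\eqref{eq:crit} and Lemma~\ref{lem:step}(a), the resulting point $z^+$
satisfies $V(x_k,z^+)\le\rho_*\hat\Psi_k$.

The point $z^+$ lies in $\mathcal A=\M_k+\Span\{g\}$, which contains
$\M_{k+1}$. Because $g$ is normal to $\M_k$, the point of $\mathcal A$ nearest
to $x^*$ is $y_k$ plus a multiple of $g$. This point belongs to $\M_{k+1}$, so
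it is $y_{k+1}$. By Lemma~\ref{lem:V}(b), $V(x_k,\cdot)$ has the same minimum
on $\mathcal A$ as on $\M_{k+1}$. Therefore
$\hat\Psi_{k+1}\le V(x_k,z^+)$.
\end{proof}

\section{A computable potential for the three methods}\label{sec:pot}

Let $w_k$ be the point at which a method evaluates its $k$th gradient. All
three methods maintain the same auxiliary quantities.
\begin{align*}
&\mbox{\bf Common recurrence}\\
&w_0:=x_0;\quad y_1:=\bb w_0;\quad s_1:=\|\bar w_0-\bb w_0\|^2\\
&\mbox{for }k:=1,2,\ldots\\
&\qquad \Phi_k:=s_k-c\|y_k-\bar w_{k-1}\|^2\\
&\qquad \mbox{choose $w_k$, and then $\lambda_k$}\\
&\qquad \mbox{update $(w_{k-1},y_k,s_k)$ to $(w_k,y_{k+1},s_{k+1})$ by
\eqref{eq:yupd}--\eqref{eq:supd}}
\end{align*}
We allow two rules for the weight. The \emph{fixed rule} is
$\lambda_k=\rho_*$. The \emph{minimizing rule} chooses $\lambda_k\in[0,1]$ to
minimize $\Phi_{k+1}$, which is a convex quadratic in $\lambda_k$. The methods
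differ in $w_k$ and in the reported iterate $x_k$:
\begin{align*}
\mbox{CG:}\quad&x_k=w_k=\mbox{the $k$th conjugate gradient iterate
($f$ quadratic)},\\
\mbox{GD:}\quad&x_k=w_k=\argmin\{f(x):x\in\aff\{\bar w_{k-1},y_k\}\},\\
\mbox{AG:}\quad&x_k=\bar w_{k-1},\qquad w_k=(x_k+my_k)/(1+m).
\end{align*}
The AG recurrence of \cite{KV} has the same form, with $m$ and $1-\lambda_k$
both equal to $\sqrt q$.

\begin{theorem}\label{thm:main}
Let $\tilde\sigma_k^2=C\Phi_k$. For each of CG, GD and AG, under either rule,
and for every $k\ge1$,
$$\|y_k-x^*\|^2+\frac{2(f(x_k)-f(x^*))}{\ell}\le\tilde\sigma_k^2,\qquad
\tilde\sigma_{k+1}^2\le\rho_*\tilde\sigma_k^2 .$$
Moreover,
\begin{equation}\label{eq:post}
\tilde\sigma_{k+1}^2\le\frac{1-q}{1-\nu_*}\cdot
\frac{\|\nabla f(w_k)\|^2}{\ell^2}
\end{equation}
holds for $k=0$, and under the minimizing rule it holds for every $k$.
\end{theorem}

\begin{proof}
The CG iterate $x_k$ minimizes $f$ over
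$x_0+\Span\{\nabla f(x_j):j<k\}$ \cite{HS}. This set contains $\bar w_{k-1}$
and, by induction, $y_k$. So in both CG and GD, $w_k$ minimizes $f$ over an
affine set containing $\bar w_{k-1}$ and $y_k$. In the notation of
Lemma~\ref{lem:step}, this gives $d^Ta=d^Tb=0$. In AG we have $a+mb=0$. In all
three cases \eqref{eq:crit} gives the decrease for $\lambda_k=\rho_*$, and the
minimizing rule does at least as well.

The first triple is valid by \eqref{eq:ball}, and the later ones are valid by
Lemma~\ref{lem:step}(a). Hence $\Phi_k\ge V(w_{k-1},y_k)$. In each method
$f(x_k)\le f(\bar w_{k-1})$, so Lemma~\ref{lem:V}(a) gives the first
inequality. Finally, both the initialization and the choice $\lambda_k=0$ give
$\Phi_{k+1}=(1-c)\|\nabla f(w_k)\|^2/\mu^2$, which yields \eqref{eq:post}.
\end{proof}

The recurrence uses neither $x^*$ nor $f(x^*)$. By \eqref{eq:post}, the
minimizing rule also detects convergence that is faster than the worst case,
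as \cite{KV} ask of a computable potential.

\section{A common worst case for GD and IA}\label{sec:lower}

We prescribe a self-similar trajectory and then build a function that produces
it. The construction has free parameters because we use it again in the next
section. Let
$$0<\omega\le\rho<1,\qquad 0<\gamma<1,\qquad\beta>0,\qquad\Delta\ge0,$$
and put $t=1-\rho$, $\xi_k=\rho^{(k-1)/2}$ and
$$U=\frac{\omega^2(1-\gamma)^2}{\rho-\omega^2},\qquad
W=U+(1-\gamma)^2=\frac{\rho(1-\gamma)^2}{\rho-\omega^2}.$$
Fix $N\ge1$, and let $e_0,\ldots,e_{N+1}$ be the standard basis of
$\R^{N+2}$. Set $p_{N+1}=t^{-1/2}\xi_{N+1}e_{N+1}$ and $v_1=\sqrt U e_0$. For
$1\le k\le N$ define
\begin{gather*}
p_k=\xi_ke_k+p_{k+1},\qquad
v_{k+1}=\omega\bigl(v_k+(1-\gamma)\xi_ke_k\bigr),\\
x_k=p_k+v_k,\qquad g_k=\gamma\xi_ke_k,\qquad
u_k=x_k-g_k=p_{k+1}+v_{k+1}/\omega .
\end{gather*}
Also let $z_k=p_k-\beta v_k$ for $1\le k\le N+1$. By induction,
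$\|p_k\|^2=\xi_k^2/t$ and $\|v_k\|^2=U\xi_k^2$. Since $p_k$ and $v_k$ have
disjoint supports, $\|u_k\|^2=(\rho/t+W)\xi_k^2$.

\begin{lemma}\label{lem:hard}
Suppose that
\begin{align}
\gamma(t-\gamma)&\ge\mu\bigl(\rho\gamma+(1-\omega)W\bigr),\label{eq:A}\\
\gamma(1-\gamma)&\ge\mu(\rho/t+W),\label{eq:B}\\
1-\gamma&\ge\beta U.\label{eq:C}
\end{align}
Then there exist a point $x_0$ and a function $f$ on $\R^{N+2}$ with $L=1$,
$\ell=q$, $x^*=0$ and $f(x^*)=0$ that have the following properties.

(a) For $1\le k\le N$, we have $\nabla f(x_k)=g_k$, inequality \eqref{eq:ball}
is an equality at $x_k$, and $2f(x_k)/q=F\xi_k^2$, where
$$F=\frac{2\gamma-\gamma^2}{q}-\frac{\rho/t+W}{1-q}.$$

(b) The vectors $x_0-p_1$ and $\nabla f(x_0)$ are positive multiples of $e_0$,
with coefficients independent of $N$. Also $\bb x_0=z_1$ and
\begin{equation}\label{eq:start}
\frac{\|\nabla f(x_0)\|^2}{q^2}-\frac{2f(x_0)}q
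=\frac{\|z_1\|^2+\Delta}{1-q}.
\end{equation}
If $\Delta=0$, then \eqref{eq:ball} is an equality at $x_0$.
\end{lemma}

\begin{proof}
Define
\begin{gather*}
h(u)=\frac\mu2\|u\|^2+\max\Bigl\{0,\ -\mu z_1^Tu-\frac{\mu\Delta}2,\
\max_{1\le j\le N}(g_j-\mu u_j)^Tu\Bigr\},\\
f(x)=\min_u\bigl\{h(u)+\tfrac12\|u-x\|^2\bigr\}.
\end{gather*}
As the Moreau envelope of a $\mu$-strongly convex function, $f$ has a
$1$-Lipschitz gradient and is strongly convex with modulus $\mu/(1+\mu)=q$. It
is nonnegative and vanishes at $0$. If $g\in\partial h(u)$, then
\begin{equation}\label{eq:moreau}
\nabla f(u+g)=g,\qquad f(u+g)=h(u)+\|g\|^2/2 .
\end{equation}

Put $A_{jk}=(g_j-\mu u_j)^Tu_k$. We claim that the maximum in $h(u_k)$ equals
$A_{kk}$. We have $A_{kk}=\psi\xi_k^2$, where
$\psi=\gamma(1-\gamma)-\mu(\rho/t+W)\ge0$ by \eqref{eq:B}. Also
$u_1\ge u_2\ge\cdots\ge u_N\ge0$ componentwise. Keeping only coordinates $0$
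and $1$ gives $z_1^Tu_k\ge\omega^{k-1}(1-\gamma-\beta U)\ge0$. This disposes
of the first two entries of the maximum.

If $j<k$, then $u_j^Tu_k\ge\|u_k\|^2$. Since $\omega\le\rho$, we also have
$$g_j^Tu_k=\gamma(1-\gamma)\omega^{k-j}\xi_j^2\le g_k^Tu_k.$$
Hence $A_{jk}\le A_{kk}$.

For $j\ge k$ put $D_j=u_j^Tu_k/\xi_j^2$, so that $D_k=\rho/t+W$. From
$u_{j+1}=\omega u_j+(1-\omega)p_{j+1}-g_{j+1}$ we obtain
$$D_{j+1}=(\omega/\rho)D_j+(1-\omega)/t-\gamma .$$
Thus $D_{k+1}=1/t-\gamma+\omega W/\rho$, and
$$D_{k+1}-D_k=(1-\gamma)-(1-\gamma)^2\frac{\rho-\omega}{\rho-\omega^2}>0 .$$
By the recurrence, the whole sequence $D_j$ increases. So for $j>k$,
$$A_{jk}=\xi_j^2(\gamma-\mu D_j)\le
\xi_k^2\max\{0,\rho(\gamma-\mu D_{k+1})\}\le\psi\xi_k^2 ,$$
because $\rho(\gamma-\mu D_{k+1})\le\psi$ is a rearrangement of \eqref{eq:A}.

The claim follows. It shows that $g_k\in\partial h(u_k)$ and
$h(u_k)=g_k^Tu_k-\mu\|u_k\|^2/2$. Now \eqref{eq:moreau} gives the gradient and
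the value in (a). It also gives
$H(x_k)=2h(u_k)/\mu=\|g_k/\mu\|^2-\|u_k-g_k/\mu\|^2$, which is equality in
\eqref{eq:ball}.

For (b), let $u_0=p_1+Me_0$, where $M>0$ solves
$\mu(\beta\sqrt U M-1/t-\Delta/2)=\gamma$. At $u_0$ the second entry of the
maximum equals $\gamma$, while $(g_j-\mu u_j)^Tu_0\le g_j^Tu_0\le\gamma$.
Hence
$$g_0:=\mu(u_0-z_1)=\mu(M+\beta\sqrt U)e_0\in\partial h(u_0),$$
and $2h(u_0)/\mu=\|g_0/\mu\|^2-\|z_1\|^2-\Delta$. Take $x_0=u_0+g_0$ and apply
\eqref{eq:moreau}.
\end{proof}

Two observations connect this trajectory with GD. First, comparing the
coefficients of $v_k$ and $e_k$ shows that
$z_{k+1}=(1-\theta)z_k+\theta\bb x_k$ for $1\le k\le N$ provided that
\begin{equation}\label{eq:center}
\beta(1-\omega-\theta)=\theta,\qquad
\theta\gamma/q=1+\beta\omega(1-\gamma).
\end{equation}
Second, for $1\le k\le N$ the line $\aff\{\bar x_{k-1},z_k\}$ is
$p_k+\Span\{v_k\}$. It contains $x_k$ and is orthogonal to $g_k$, so
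\begin{equation}\label{eq:line}
x_k=\argmin\{f(x):x\in\aff\{\bar x_{k-1},z_k\}\}.
\end{equation}

\begin{theorem}\label{thm:lower}
For every $\kappa>1$ and $N\ge1$ there are a function $f$ on $\R^{N+2}$ and a
point $x_0$ for which IA, GFOM and the GD of Section~\ref{sec:pot}, under
either rule, produce the same $x_1,\ldots,x_N$. For each of these methods and
$1\le k\le N$,
$$f(x_k)-f(x^*)=\rho_*^{\,k-1}\bigl(f(x_1)-f(x^*)\bigr)>0,\qquad
\Psi_k=\rho_*^{\,k-1}\Psi_1 .$$
The numbers $\|x_0-x^*\|$, $\|\nabla f(x_0)\|$ and $f(x_1)-f(x^*)$ do not
depend on $N$.
\end{theorem}

\begin{proof}
Take $t=\nu^2$, $\rho=\rho_*$, $\omega=1-\nu$, $\beta=\nu/\omega$, $\Delta=0$,
and
$$\gamma=\frac{\chi}{1+\chi},\qquad\mbox{where }\chi=\frac{t-q}{2\rho}>0 .$$
Then $\rho=\omega(1+\nu)$ and $\rho-\omega^2=2\nu\omega$. Equation
\eqref{eq:nut} becomes $q=2\omega\chi^2$. It follows that
\begin{gather*}
t=2\omega\chi(1+\nu+\chi),\qquad 1-q=\rho(1+2\chi),\\
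\mu=\frac{2\chi^2}{(1+\nu)(1+2\chi)},\qquad
W=\frac{1+\nu}{2\nu(1+\chi)^2}.
\end{gather*}
Multiplied by $(1+\chi)^2(1+2\chi)/\chi^2$, condition \eqref{eq:A} reads
$$\omega(1+\nu+2\chi)(1+2\chi)\ge1+2\omega\chi(1+\chi).$$
The two sides differ by $\rho(1+2\chi)+2\omega\chi^2-1=0$. Multiplied by
$(1+\chi)^2(1+2\chi)/\chi$, condition \eqref{eq:B} reads
$$1+2\chi\ge\frac{(1+\chi)^2}{1+\nu+\chi}+\frac\chi\nu .$$
Here the left side exceeds the right by
$$\frac{\nu(1+\chi)}{1+\nu+\chi}-\frac{\omega\chi}{\nu}
=\frac{\nu(1/2+\chi)}{1+\nu+\chi}>0 .$$
Condition \eqref{eq:C} holds because $\beta U=(1-\gamma)^2/2$. Let $f$ and
$x_0$ be given by Lemma~\ref{lem:hard}.

Let $\mathcal V_k=p_k+\Span\{e_0,\ldots,e_{k-1}\}$. Both $g_k$ and $p_k$ are
normal to $\mathcal V_k$. So $x_k$ minimizes $f$ on $\mathcal V_k$, and $p_k$
is the point of $\mathcal V_k$ nearest to $x^*$. By induction GFOM has
$\M_k=\mathcal V_k$. Likewise IA has $\M_1=\mathcal V_1$ and
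$\M_{k+1}=p_{k+1}+\Span\{v_k,e_k\}$, a subset of $\mathcal V_{k+1}$ that
contains $x_{k+1}$ and $p_{k+1}$. Both methods therefore produce $x_k$ and
$y_k=p_k$.

For GD we have $y_1=z_1$. Equations \eqref{eq:center} hold with $\theta=t$,
since $\beta(\nu-\nu^2)=\nu^2$ and $t\gamma/q=(1+\nu+\chi)/(1+\chi)$. Together
with \eqref{eq:line}, this shows that the fixed rule produces $x_k$ and
$y_k=z_k$.

Now suppose that the minimizing rule has followed the same trajectory up to
$x_k$. By the equality cases in Lemmas~\ref{lem:step}(a) and \ref{lem:hard},
every choice of $\lambda_k$ gives $\Phi_{k+1}=V(x_k,y_{k+1})$ with
$y_{k+1}\in\mathcal V_{k+1}$. By Lemma~\ref{lem:V}(b), the unique minimizer of
$V(x_k,\cdot)$ on $\mathcal V_{k+1}$ is $p_{k+1}+\nu(p_{k+1}-u_k)=z_{k+1}$.
The choice $\lambda_k=\rho_*$ attains it, so again $y_{k+1}=z_{k+1}$.

Finally, $f(x_k)$, $\|p_k\|^2$ and $\|z_k\|^2$ are all proportional to
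$\xi_k^2=\rho_*^{\,k-1}$, and $f(x_1)>0$ because $x_1\ne0$.
\end{proof}

By Theorems~\ref{thm:IA} and \ref{thm:lower}, for IA and GFOM and every
$k\ge2$,
$$\rho_*^{\,k-1}\le\sup_{n,f,x_0}\frac{\Psi_k}{\Psi_1}
\le\frac{C}{\rho_*}\,\rho_*^{\,k-1}.$$
The two bounds differ by a factor $1+O(\kappa^{-1/4})$, uniformly in $k$.
Letting $N\to\infty$ also shows that Theorem~\ref{thm:main} fails for GD with
any factor below $\rho_*$. This is so whatever potential is used, as long as
its initial value is at most $\|\nabla f(x_0)\|^2/\ell^2$ times a function of
$\kappa$.

\section{Analysis of the original geometric descent}\label{sec:orig}

We now keep the weights of \cite[Section 5]{KV}. Write $S_k$ for the square of
the potential used there, and put
$$R_k=\|\nabla f(x_k)\|^2/q^2,\qquad B_k=\|y_k-x_k\|^2,\qquad
\delta_k^2=\|y_k-\bb x_k\|^2 .$$
The point $x_k$ minimizes $f$ on $\aff\{\bar x_{k-1},y_k\}$, so
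$\delta_k^2=R_k+B_k$. The first iteration gives $y_1=\bb x_0$ and
$S_1=R_0+2(f(x_1)-f(x_0))/q$. For $k\ge1$ the method sets
\begin{align*}
\theta_k&=\begin{cases}(S_k+B_k)/(2\delta_k^2)&\mbox{if }S_k\le2R_k,\\
1&\mbox{otherwise,}\end{cases}\\
X_k&=S_k-\theta_k(S_k+B_k)+\theta_k^2\delta_k^2,\\
y_{k+1}&=(1-\theta_k)y_k+\theta_k\bb x_k,\\
S_{k+1}&=X_k+2(f(x_{k+1})-f(x_k))/q .
\end{align*}
Theorem~2 of \cite{KV} states that $S_k\ge\Psi_k$. We add two computable terms
to $S_k$:
$$P_k=S_k+qR_k-\nu_0B_k,\qquad\nu_0=\eps-5\eps^2 .$$

\begin{theorem}\label{thm:origup}
If $\kappa$ exceeds an absolute constant, then for every $k\ge1$,
$$(1-2\nu_0)\Psi_k\le P_k,\qquad
P_{k+1}\le(1-\eps^2-\eps^3/2+4\eps^4)P_k .$$
\end{theorem}

\begin{proof}
Strong convexity gives $B_k\le2\Psi_k\le2S_k$. Hence
$P_k\ge(1-2\nu_0)S_k$, which proves the first claim.

Put $\tau=\eps^2+\eps^3/2-4\eps^4$ and $c_0=\nu_0/(1+\nu_0)$. The vector
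$a=\bar x_k-x_{k+1}$ is orthogonal to $\nabla f(x_{k+1})$, so
\eqref{eq:interp} gives $H(x_k)-H(x_{k+1})\ge\|a\|^2+q(2-q)R_{k+1}$. Dividing
by $1-q$, we find
$$2(f(x_k)-f(x_{k+1}))/q\ge qR_k+qR_{k+1}+\|a\|^2 .$$
By Young's inequality,
$\|a\|^2+\nu_0B_{k+1}\ge c_0\|y_{k+1}-\bar x_k\|^2$. Dropping the subscript
$k$, we conclude that
\begin{equation}\label{eq:Pnext}
P_{k+1}\le X-qR-c_0\bigl((1-\theta)^2B+(\theta-q)^2R\bigr).
\end{equation}
If $S>2R$, then $X=R<S/2\le(1-\tau)P_k$ for small $\eps$, and we are done.

Otherwise $X=S-\theta^2\delta^2$. Substituting $S=2\theta\delta^2-B$ and
$R=\delta^2-B$ in \eqref{eq:Pnext} and in $P_k$ gives
$P_{k+1}-(1-\tau)P_k\le\Pi\delta^2+\Lambda B$, where
\begin{align*}
\Pi&=2\tau\theta-\theta^2-c_0(\theta-q)^2-(2-\tau)q,\\
\Lambda&=(1-\tau)\nu_0-\tau+(2-\tau)q-c_0(1-q)(1+q-2\theta).
\end{align*}
Maximizing over $\theta$, and using $c_0/(1+c_0)=\eps-7\eps^2+O(\eps^3)$, we
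get
$$\Pi\le\tau^2-\frac{c_0}{1+c_0}(\tau-q)^2-(2-\tau)q
=-\tfrac54\eps^6+O(\eps^7)<0 .$$
Since $\nu_0-c_0\le\nu_0^2$ and $c_0\le\eps$, we also have, for small $\eps$,
$$\Lambda\le\nu_0^2-\tau+3q+2\eps\theta\le-10\eps^3+2\eps\theta .$$
If $\theta\le4\tau$, then $\Lambda\le0$ and the claim follows. If
$\theta>4\tau$, then $\Pi\le-\theta^2/2$. As $B\le S+B=2\theta\delta^2$, in
this case $\Pi\delta^2+\Lambda B\le(4\eps-\frac12)\theta^2\delta^2\le0$.
\end{proof}

\begin{theorem}\label{thm:origlow}
If $\kappa$ exceeds an absolute constant, then for every $N$ there are a
function $f$ on $\R^{N+2}$ and a point $x_0$ for which the original GD
satisfies, for $1\le k\le N$,
$$f(x_k)-f(x^*)=(1-\eps^2-\eps^3/2-\eps^4)^{k-1}
\bigl(f(x_1)-f(x^*)\bigr)>0 .$$
The numbers $\|x_0-x^*\|$ and $f(x_1)-f(x^*)$ do not depend on $N$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:hard} take $t=\eps^2+\eps^3/2+\eps^4$ and $\omega=1-\eps$.
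For $\alpha\in[0,1/3]$ let $\theta=t(1+\alpha\eps)$, and define $\beta$ and
$\gamma$ by \eqref{eq:center}. Put $\zeta=\beta\omega(1-\gamma)$, so that
$\gamma/q=(1+\zeta)/\theta$. These quantities are continuous in $\alpha$.
Uniformly in $\alpha$,
\begin{gather*}
\beta=\eps+O(\eps^2),\qquad\zeta=\eps+O(\eps^2),\qquad
\gamma=\frac{\eps^2}2\Bigl(1+(\tfrac12-\alpha)\eps+O(\eps^2)\Bigr),\\
W=\frac1{2\eps}\Bigl(1+\eps-\tfrac34\eps^2+O(\eps^3)\Bigr),\qquad
U=W-1+O(\eps^2).
\end{gather*}
Since $\gamma(t-\gamma)=t^2/4-(\gamma-t/2)^2$, the left and right sides of
\eqref{eq:A} are
$$\frac{\eps^4}4\Bigl(1+\eps+(\tfrac94-\alpha^2)\eps^2+O(\eps^3)\Bigr)
\quad\mbox{and}\quad
\frac{\eps^4}4\Bigl(1+\eps+\tfrac14\eps^2+O(\eps^3)\Bigr).$$
The right side of \eqref{eq:B} is $\eps^2/2+O(\eps^4)$, and
$\beta U=\frac12+O(\eps)$. So \eqref{eq:A}--\eqref{eq:C} hold for small
$\eps$.

It remains to make GD select the weight $\theta$. Put
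$$R=\gamma^2/q^2,\quad B=(1+\beta)^2U,\quad\delta^2=R+B,\quad
S=2\theta\delta^2-B .$$
We have $B=U+1+O(\eps)$, $\theta B=O(\eps)$ and
$\gamma^2/q=\frac12+O(\eps)$. Therefore
\begin{align*}
S&=2(1+\zeta)^2/\theta-U-1+O(\eps),\\
F&=2(1+\zeta)/\theta-1/t-U-\tfrac12+O(\eps),\\
\theta^2\delta^2/t&=(1+\zeta)^2/t+O(\eps).
\end{align*}
These combine to give
$$S-F-\frac{\theta^2\delta^2}t
=\frac\zeta t\left(\frac{2(1+\zeta)}{1+\alpha\eps}-2-\zeta\right)
-\frac12+O(\eps)=\frac12-2\alpha+O(\eps).$$
The last expression changes sign on $[0,1/3]$, so we may fix $\alpha$ such
that
\begin{equation}\label{eq:stat}
t(S-F)=\theta^2\delta^2 .
\end{equation}
Then $S-F=1/t+2/\eps+O(1)$, which exceeds
$\|z_1\|^2/(1-q)=1/t+O(\eps)$. By \eqref{eq:start} we may choose $\Delta>0$ so
that $S_1=S$. None of these choices depends on $N$.

We now show by induction that $y_k=z_k$ and $S_k=S\xi_k^2$. This holds for
$k=1$. If it holds for some $k<N$, then GD is at $x_k$ by \eqref{eq:line},
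with $R_k=R\xi_k^2$ and $B_k=B\xi_k^2$. Since $S=O(\eps^{-2})$ and
$R=\eps^{-4}(1+O(\eps))$, we have $S_k\le2R_k$, and so $\theta_k=\theta$. By
\eqref{eq:center} and \eqref{eq:line}, the next points are $z_{k+1}$ and
$x_{k+1}$. Finally, by \eqref{eq:stat},
$$S_{k+1}=(S-\theta^2\delta^2-tF)\xi_k^2=S\xi_{k+1}^2.$$
Lemma~\ref{lem:hard}(a) now gives the stated function values.
\end{proof}

By \eqref{eq:expand} and the last two theorems, the worst-case factor of the
original GD is $\rho_*+O(1/\kappa)$.

\section{A modified line search}\label{sec:tilt}

An exact search cancels the term in \eqref{eq:step} that involves $d$, but it
gives no control over the relative sizes of $a$ and $b$. This is why we had to
require $\nu^2\le t$. A different search cancels the whole bracket.

\begin{theorem}\label{thm:tilt}
Run the common recurrence with $c=1/2$, and either with
$\lambda_k=(1-\sqrt q)^2$ or with the minimizing rule. Let $w_k$ minimize
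\begin{equation}\label{eq:tilt}
f(x)-\frac\ell8\|x-\bar w_{k-1}\|^2-\frac{(2-\sqrt q)\ell}8\|x-y_k\|^2
\end{equation}
over any affine set containing $\bar w_{k-1}$ and $y_k$. Then for $k\ge1$,
$$2\left\|\frac{y_k+\bar w_{k-1}}2-x^*\right\|^2\le\Phi_k,\qquad
\Phi_{k+1}\le(1-\kappa^{-1/2})^2\,\Phi_k .$$
\end{theorem}

\begin{proof}
The first inequality follows from validity, \eqref{eq:growth} and the
parallelogram law. The pair $\nu=1$, $t=2\sqrt q-q$ satisfies \eqref{eq:nut}
and gives $m=\sqrt q$. The bracket in \eqref{eq:step} then factors as
$$\tfrac12(a+\sqrt q\,b)^T\bigl(a+(2-\sqrt q)b+4d\bigr).$$
The function \eqref{eq:tilt} is strongly convex, so $w_k$ exists. Its gradient
at $w_k$ is $q/4$ times the second vector in this product, and it is normal to
the search set. The first vector is tangent to that set. Hence the bracket is
zero.
\end{proof}

The product also vanishes if $a+\sqrt q\,b=0$. With the fixed weight, that
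choice is the recurrence of the triple momentum method, and we recover its
known factor \cite{VFL}.

\section{Conclusions}

The factor $1-\kappa^{-1/2}$ of \cite{KV} can be replaced by $\rho_*$, and
this is exact for IA, GFOM and the reweighted GD. Sharpness is not claimed for
CG, which is faster on quadratics, or for AG, which admits the better weights
just described. Some questions remain.
\begin{itemize}
\item Theorems~\ref{thm:origup} and \ref{thm:origlow} leave open the term of
order $1/\kappa$ for the original GD.
\item Our lower bounds use a dimension that grows with the number of steps. We
do not know the worst-case factor of IA or GD in a fixed dimension.
\item A version of Lemma~\ref{lem:step} in which $\nu$ varies with $k$ might
give the exact worst case of GFOM after a prescribed number of steps.
\end{itemize}

\end{document}
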